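# How Many Extra Clusters Does Co-clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Co-clustering approximates a matrix by one that is constant on the blocks formed by $k$ row clusters and $\ell$ column clusters. Clustering the rows and the columns separately loses a factor of 2 in the squared error. For ordinary $k$-means, allowing $O(k)$ clusters brings the approximation ratio arbitrarily close to 1. We ask how many extra clusters are needed to do the same for co-clustering.

We show that with $O(k^a)$ row clusters and $O(\ell^b)$ column clusters, for positive integers $a$ and $b$, the best polynomial-time ratio is $1+\Theta(1/(ab))$ unless P = NP. With equal exponents, ratio $1+\varepsilon$ therefore takes exponent $\Theta(1/\sqrt{\varepsilon})$. Using the recent Unique Games Theorem, we determine this exponent up to an additive $3/2$. Squaring the numbers of clusters already lowers the ratio to $9/8+\varepsilon$.

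**ACM Classification:** F.2.2

**AMS Classification:** 68W25, 68Q17

**Key words and phrases:** co-clustering, biclustering, bicriteria approximation, hardness of approximation

## 1 Introduction

In many uses of clustering the number of clusters is a soft budget. A user who asks for $k$ clusters will often accept more, provided that the result fits the data about as well as the best $k$ clusters would. For the $k$-means objective this freedom changes the complexity of the problem. With exactly $k$ clusters the problem is APX-hard [4]. With $O(k\log(1/\varepsilon))$ clusters one can come within a factor $1+\varepsilon$ of the same optimum in polynomial time [19, 14].

Co-clustering [13, 6] is the two-sided version of $k$-means. Given a matrix, for instance of customers against products, we group the rows into $k$ clusters and the columns into $\ell$ clusters. Every entry is then replaced by the mean of its block, and we pay the squared error. Anagnostopoulos, Dasgupta, and Kumar [2] and Puolamäki, Hanhijärvi, and Garriga [23] showed that one can run a $k$-means algorithm on each side separately, at the price of doubling its approximation ratio. With $O(k)$ and $O(\ell)$ clusters this gives ratio $2+\varepsilon$.

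The factor 2 that remains comes from a lack of coordination. A good row clustering and a good column clustering may discard different parts of the matrix, and together they discard both parts. Can extra clusters also remove this loss, and how many are needed?

**Main contributions** Let $r(a,b)$ be the best ratio that a polynomial-time algorithm can guarantee against the optimal $(k,\ell)$-co-clustering if it may use $O(k^a)$ row clusters and $O(\ell^b)$ column clusters. We prove that for all positive integers $a,b$, unless P = NP,

$$1+\frac{1}{4ab}\;<\;\frac{2}{1+\sqrt{1-1/(ab)}}\;\le\; r(a,b)\;\le\;1+\frac{1}{ab}. \tag{1.1}$$

For $2\le a\le b$ we improve the upper bound to

$$r(a,b)\le 1+\frac{1}{4ab-6b+2a}. \tag{1.2}$$

Thus $r(1,1)=2$, so a constant factor more clusters does not remove any of the loss, whereas $r(2,2)\le 9/8$. As both exponents grow, the bounds agree in the leading constant: $r(a,b)=1+(1+o(1))/(4ab)$. For every $0<\varepsilon<1$, the common exponent $a=b$ needed for ratio $1+\varepsilon$ lies between $(1+\varepsilon)/(2\sqrt\varepsilon)$ and this number plus $3/2$.

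The lower bound in (1.1) uses the Unique Games Theorem, whose proof appears in a recent preprint [21]. If one uses only the published theorem of Khot, Minzer, and Safra [17], the same reduction gives $r(a,b)>1+1/(16ab)$. The statement $r(a,b)=1+\Theta(1/(ab))$ therefore does not depend on [21].

Our algorithm, like that of [2], calls only a one-sided clustering routine. It coordinates the two sides by clustering the rows of $A+Y$ and the columns of $A-Y$, where $A$ is the input and $Y$ is a correction learned in a constant number of rounds. It then intersects $a$ of the row clusterings and $b$ of the column clusterings that it has seen.

The product $ab$ has a simple explanation, which the hardness proof makes rigorous. Suppose that the matrix is a sum of many orthogonal features, and that a feature survives only if both clusterings retain it. In the optimum the two sides retain the same $\rho$ fraction of the features. With the extra clusters they can retain fractions $a\rho$ and $b\rho$, but if they cannot coordinate, only a fraction $ab\rho^2$ survives. The ratio $(1-ab\rho^2)/(1-\rho)$ has its supremum at the lower bound in (1.1).

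**Related work** The closest results are those of [2, 23]. The paper [2] also treats entrywise $\ell_p$ norms and proves that exact co-clustering is NP-hard. Jegelka, Sra, and Banerjee [15] extended separate clustering to tensors and showed that the factor 2 is tight for that algorithm. Bulteau et al. [5] studied exact co-clustering under the maximum norm. Co-clustering inherits the inapproximability of Euclidean $k$-means [4, 8], which is $1+1/e$ under the Johnson Coverage Hypothesis [8]. That hardness disappears in our setting, because of the bicriteria algorithms for $k$-means [1, 19, 14]. To our knowledge, no upper bound below 2 and no lower bound above 1 has been published for any $r(a,b)$.

We use several known techniques. Splitting a problem into two parts linked by a multiplier is Lagrangian decomposition [12], and Lemma 3.2 is a variant of the variational formula for the parallel sum of matrices [3]. The multiplier is updated by online gradient ascent [24]. The rounding is analyzed by a form of Maurey's sampling argument [22], and Section 3.4 uses an energy increment in the style of Frieze and Kannan [11]. In the hardness proof, the treatment of monotone families on the biased cube follows Dinur and Safra [9] and Khot and Regev [18].

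## 2 Preliminaries and problem definition

The input is a rational matrix $A\in\mathbb R^{m\times n}$ and positive integers $k,\ell$. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ is the Frobenius norm. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite.

As in [6, 2], we identify a partition of the rows with the orthogonal projection $P\in\mathbb R^{m\times m}$ onto the vectors that are constant on each cluster. We write $|P|$ for the number of clusters and put $P^\perp=I-P$. Column clusterings $Q\in\mathbb R^{n\times n}$ are treated in the same way. The matrix $PAQ$ replaces each entry of $A$ by the mean of its block. We define

$$\operatorname{cost}(P,Q)=\|A-PAQ\|^2=\|A\|^2-\|PAQ\|^2=\|AQ^\perp\|^2+\|P^\perp AQ\|^2, \tag{2.1}$$

where the last two equalities are the Pythagorean theorem. All our ratios refer to this squared error. The paper [2] reports the norm itself, so its $\sqrt2$ is our 2.

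Refining either partition cannot increase the cost. The common refinement of $P$ and $P'$ is denoted by $P\vee P'$. It has at most $|P|\,|P'|$ clusters, and its range contains the ranges of $P$ and $P'$.

Let $\mathrm{OPT}$ be the minimum cost subject to $|P|\le k$ and $|Q|\le\ell$, and let $(P^*,Q^*)$ attain it. For real $a,b\ge1$, an *$(a,b)$-algorithm with ratio $r$* is a deterministic polynomial-time algorithm that always returns $(P,Q)$ with

$$|P|\le Ck^a,\qquad |Q|\le C\ell^b,\qquad \operatorname{cost}(P,Q)\le r\cdot\mathrm{OPT}.$$

The constant $C$ may depend on the algorithm but not on the input. We let $r(a,b)$ be the infimum of the ratios of all $(a,b)$-algorithms. Transposing the input shows that $r(a,b)=r(b,a)$.

## 3 Algorithm

This section proves the upper bounds. Algorithm 1 handles integers $2\le a\le b$, and the case $a=1$ is treated in Section 3.4. Throughout, $\varepsilon\le1/4$ is the reciprocal of a fixed positive integer. The routines `Rows` and `Columns` are the one-sided algorithms described in Section 3.1.

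---

**Algorithm 1:** `Coordinate-and-refine`$(A,k,\ell)$

**Require:** Matrix $A$, target numbers of clusters $k,\ell$, fixed parameters $a,b,\varepsilon$.

1. Set $Y_1=0$, $\eta=\varepsilon/32$, and $T=16/\varepsilon^2$.
2. For $i=1,\dots,T$, compute
   - $P_i=$ `Rows`$(A+Y_i,k)$ and $Q_i=$ `Columns`$(A-Y_i,\ell)$,
   - $G_i=P_i^\perp(A+Y_i)-(A-Y_i)Q_i^\perp-2(1+2\varepsilon)Y_i$,
   - $Y_{i+1}=Y_i+\eta G_i$.
3. **Return** the cheapest of the $T^{a+b}$ pairs $(P_{i_1}\vee\dots\vee P_{i_a},\;Q_{j_1}\vee\dots\vee Q_{j_b})$.

---

The pair $(P_1,Q_1)$ is the output of the algorithm of [2]. We show that the averages of the $P_i$ and of the $Q_i$ are a good solution of a convex relaxation, and that step 3 rounds this solution with little loss.

### 3.1 One-sided clustering

The $k$-means cost of a clustering $P$ of the rows of a matrix $B$ is $\|P^\perp B\|^2$.

**Theorem 3.1** ([19, 14]). *For every fixed $0<\varepsilon\le 1/4$ there are a constant $\beta=O(\log(1/\varepsilon))$ and a deterministic polynomial-time algorithm that, given $B$ and $k$, returns a row clustering $P$ with $|P|\le\beta k$ and*

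$$\|P^\perp B\|^2\le(1+\varepsilon)\min_{|P'|\le k}\|P'^\perp B\|^2 .$$

This form follows from [14, Theorem 3.3], with the greedy algorithm started at a constant-factor solution such as that of [2, Theorem 3.4]. We call this algorithm `Rows`$(B,k)$, and `Columns` is its transposed version.

### 3.2 A relaxation that separates rows from columns

For any symmetric matrices with $0\preceq P\preceq I$ and $0\preceq Q\preceq I$, define

$$\Psi(P,Q;Y)=\tfrac12\big\langle A+Y,(I-P)(A+Y)\big\rangle+\tfrac12\big\langle A-Y,(A-Y)(I-Q)\big\rangle,$$

$$\Phi(P,Q)=\max_{Y\in\mathbb R^{m\times n}}\Big(\Psi(P,Q;Y)-\|Y\|^2\Big).$$

The function $\Psi$ is affine in $(P,Q)$. When $P$ and $Q$ are clusterings, it is the average of two one-sided costs. The next lemma shows that the maximum exists and that $\Phi$ extends the co-clustering cost.

Let $u_i$ and $v_j$ be orthonormal eigenbases of $P$ and $Q$, with eigenvalues $p_i$ and $q_j$, and put $\alpha_{ij}=u_i^TAv_j$. Let $h(p,q)=2pq/(p+q)$ be the harmonic mean, with $h(0,0)=0$.

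**Lemma 3.2.** *We have*

$$\Phi(P,Q)=\sum_{i,j}\alpha_{ij}^2\big(1-h(p_i,q_j)\big), \tag{3.1}$$

*and the maximum is attained at some $Y$ with $\|Y\|^2\le\Phi(P,Q)$. If $P$ and $Q$ are clusterings, then $\Phi(P,Q)=\operatorname{cost}(P,Q)$.*

*Proof.* Expand $A$ and $Y$ in the orthonormal basis $u_iv_j^T$. Then $\Psi-\|Y\|^2$ is a sum of one term for each $(i,j)$. Dropping the indices and writing $y$ for the coefficient of $Y$, this term is

$$\frac{1-p}{2}(\alpha+y)^2+\frac{1-q}{2}(\alpha-y)^2-y^2=\Big(1-\frac{p+q}2\Big)\alpha^2+(q-p)\alpha y-\frac{p+q}{2}y^2 .$$

If $p=q=0$, the term equals $\alpha^2$ and we take $y=0$. Otherwise it is maximized at $y=\alpha(q-p)/(p+q)$, where its value is $\alpha^2(1-h(p,q))$. Since $p+q\le2$,

$$y^2=\alpha^2\Big(1-\frac{4pq}{(p+q)^2}\Big)\le\alpha^2\big(1-h(p,q)\big).$$

Summing gives the first two claims. For projections all eigenvalues are 0 or 1, so $h(p_i,q_j)=p_iq_j$ and (3.1) equals $\|A\|^2-\|PAQ\|^2$. □

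Let $\bar P=\frac1T\sum_iP_i$ and $\bar Q=\frac1T\sum_iQ_i$. The optimum may be much smaller than $\|A\|^2$, so all errors in the next proof must be measured against $\mathrm{OPT}$.

**Lemma 3.3.** $\displaystyle\Phi(\bar P,\bar Q)\le\frac{1+2\varepsilon}{1-3\varepsilon}\,\mathrm{OPT}$.

*Proof.* Put $f_i(Y)=\Psi(P_i,Q_i;Y)-(1+2\varepsilon)\|Y\|^2$. This is a concave quadratic function of $Y$, and its gradient at $Y_i$ is $G_i$. Let $w_i=\mathrm{OPT}+\|Y_i\|^2$. Theorem 3.1 and Lemma 3.2 give

$$\Psi(P_i,Q_i;Y_i)\le(1+\varepsilon)\Psi(P^*,Q^*;Y_i)\le(1+\varepsilon)w_i .$$

Since $G_i$ is a sum of three matrices and $\varepsilon\le 1/4$,

$$\|G_i\|^2\le3\Big(2\Psi(P_i,Q_i;Y_i)+4(1+2\varepsilon)^2\|Y_i\|^2\Big)\le64\,w_i .$$

Together these bounds yield

$$f_i(Y_i)+\frac\eta2\|G_i\|^2\le(1+\varepsilon)w_i-(1+2\varepsilon)\|Y_i\|^2+\varepsilon w_i=(1+2\varepsilon)\mathrm{OPT}. \tag{3.2}$$

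For every $Y$, concavity and the update rule give

$$f_i(Y)\le f_i(Y_i)+\langle G_i,Y-Y_i\rangle=f_i(Y_i)+\frac\eta2\|G_i\|^2+\frac{\|Y-Y_i\|^2-\|Y-Y_{i+1}\|^2}{2\eta}.$$

We average over $i$ and apply (3.2). The last term telescopes, and its average is at most $\|Y\|^2/(2\eta T)=\varepsilon\|Y\|^2$. Since $\Psi$ is affine in $(P,Q)$, we obtain

$$\Psi(\bar P,\bar Q;Y)-\|Y\|^2\le(1+2\varepsilon)\mathrm{OPT}+3\varepsilon\|Y\|^2 .$$

Take for $Y$ the maximizer from Lemma 3.2. The left side is then $\Phi(\bar P,\bar Q)$, and $\|Y\|^2\le\Phi(\bar P,\bar Q)$. Rearranging proves the lemma. □

### 3.3 Rounding by common refinement

We next measure the gain from intersecting random clusterings. Define

$$\varphi_a(p)=\frac{ap}{1+(a-1)p}\qquad(0\le p\le1).$$

**Lemma 3.4.** *Let $i_1,\dots,i_a$ be independent and uniform in $\{1,\dots,T\}$, and let $\hat P=P_{i_1}\vee\dots\vee P_{i_a}$. Then $\mathbb E\,\hat P\succeq\varphi_a(\bar P)$.*

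*Proof.* Fix a vector $v$. Put $z=(I+(a-1)\bar P)^{-1}v$ and $w=\sum_{s=1}^aP_{i_s}z$. The vector $w$ lies in the range of $\hat P$, so $\|\hat Pv-w\|^2\ge0$ gives

$$v^T\hat Pv\ge2v^Tw-\|w\|^2 .$$

We have $\mathbb E\,v^Tw=a\,v^T\bar Pz$. By independence and $P_i^2=P_i$,

$$\mathbb E\|w\|^2=z^T\big(a\bar P+a(a-1)\bar P^2\big)z=a\,v^T\bar Pz .$$

Hence $\mathbb E\,v^T\hat Pv\ge a\,v^T\bar Pz=v^T\varphi_a(\bar P)v$. □

The comparison with (3.1) now reduces to an inequality between numbers.

**Lemma 3.5.** *Let $2\le a\le b$ and $Z=4ab-6b+2a$. For all $p,q\in[0,1]$,*

$$1-\varphi_a(p)\varphi_b(q)\le\Big(1+\frac1Z\Big)\big(1-h(p,q)\big).$$

*Proof.* The cases $pq=0$ and $p=q=1$ are immediate. Otherwise put $x=1/p-1$, $y=1/q-1$, and $s=(x+y)/2>0$. Then $h(p,q)=1/(1+s)$, and

$$\frac1{\varphi_a(p)\varphi_b(q)}=\Big(1+\frac xa\Big)\Big(1+\frac yb\Big)\le 1+\frac{2s}a+\frac{s^2}{ab}=:D .$$

Therefore

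$$\frac{1-\varphi_a(p)\varphi_b(q)}{1-h(p,q)}\le\frac{(D-1)(1+s)}{Ds}=1+\frac1D\Big(\frac s{ab}-\frac{a-2}a\Big).$$

The right side is at most $1+1/Z$ exactly when

$$s^2-(Z-2b)s+ab+Zb(a-2)\ge0 .$$

Using $Z-4b(a-1)=-2(b-a)$, the discriminant of this quadratic is

$$Z^2-4Zb(a-1)+4b(b-a)=-2(b-a)(Z-2b).$$

This is at most 0, because $Z-2b=4b(a-2)+2a>0$. □

**Theorem 3.6.** *For integers $2\le a\le b$ we have $r(a,b)\le1+1/(4ab-6b+2a)$.*

*Proof.* Algorithm 1 has a constant number of rounds and compares a constant number of candidates, so it runs in polynomial time. It returns at most $(\beta k)^a$ row clusters and $(\beta\ell)^b$ column clusters. Its cost is at most the expected cost of a uniformly random candidate $(\hat P,\hat Q)$. With the eigenvalues and the coefficients $\alpha_{ij}$ now referring to $\bar P$ and $\bar Q$,

$$\begin{aligned}
\mathbb E\operatorname{cost}(\hat P,\hat Q)&\overset{\text{(a)}}=\|A\|^2-\operatorname{tr}\big(A^T(\mathbb E\hat P)A(\mathbb E\hat Q)\big)\\
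&\overset{\text{(b)}}\le\|A\|^2-\operatorname{tr}\big(A^T\varphi_a(\bar P)A\,\varphi_b(\bar Q)\big)=\sum_{i,j}\alpha_{ij}^2\big(1-\varphi_a(p_i)\varphi_b(q_j)\big)\\
&\overset{\text{(c)}}\le\Big(1+\frac1Z\Big)\Phi(\bar P,\bar Q)\overset{\text{(d)}}\le\Big(1+\frac1Z\Big)\frac{1+2\varepsilon}{1-3\varepsilon}\,\mathrm{OPT}.
\end{aligned}$$

Step (a) uses (2.1) and the independence of $\hat P$ and $\hat Q$. Step (b) applies Lemma 3.4 to each side, together with the fact that $\operatorname{tr}(A^TXAX')\ge0$ for $X,X'\succeq0$. Step (c) is Lemma 3.5 with (3.1), and (d) is Lemma 3.3. Since $\varepsilon$ can be arbitrarily small, the theorem follows. □

### 3.4 Using only $O(k)$ row clusters

When $a=1$ we choose the columns first and then fit the rows to them.

**Theorem 3.7.** *For every integer $b\ge1$ we have $r(1,b)\le1+1/b$.*

*Proof.* Let $Q_0$ consist of one cluster. For $i=1,\dots,b+1$ compute $Q_i=$ `Columns`$(A,\ell|Q_{i-1}|)$ and $P_i=$ `Rows`$(AQ_i,k)$. Return the cheapest pair $(P_i,Q_i)$ with $1\le i\le b$. It has at most $\beta k$ row clusters and $(\beta\ell)^b$ column clusters.

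Put $c_i=\|AQ_i^\perp\|^2$, so that $c_1\le(1+\varepsilon)\mathrm{OPT}$. Fix $1\le i\le b$ and let $Q'=Q_i\vee Q^*$. Then $|Q'|\le\ell|Q_i|$ and $\|AQ'^\perp\|^2\le\mathrm{OPT}$, so Theorem 3.1 gives

$$c_{i+1}\le\|AQ'^\perp\|^2+\varepsilon\,\mathrm{OPT}.$$

The matrix $Q'-Q_i$ is a projection orthogonal to $Q_i$. Hence

$$\begin{aligned}
\operatorname{cost}(P^*,Q_i)-\operatorname{cost}(P^*,Q')&=\|P^*A(Q'-Q_i)\|^2\le\|A(Q'-Q_i)\|^2\\
&=c_i-\|AQ'^\perp\|^2\le c_i-c_{i+1}+\varepsilon\,\mathrm{OPT}.
\end{aligned}$$

Also $\operatorname{cost}(P^*,Q')\le\mathrm{OPT}$. Averaging over $i$, we find an $i\le b$ with

$$\operatorname{cost}(P^*,Q_i)\le(1+\varepsilon)(1+1/b)\,\mathrm{OPT}.$$

Finally, the last expression in (2.1) and the choice of $P_i$ give $\operatorname{cost}(P_i,Q_i)\le(1+\varepsilon)\operatorname{cost}(P^*,Q_i)$. □

Since $4ab-6b+2a\ge ab$ for $a\ge2$, the two theorems combine as follows.

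**Corollary 3.8.** *For all positive integers $a,b$ we have $r(a,b)\le1+1/(ab)$. For every integer $t\ge2$ we have $r(t,t)\le1+1/(4t(t-1))$.*

## 4 Hardness with extra clusters

This section proves the lower bounds, for all real exponents $a,b\ge1$. We first state the two outside results that we need.

A *unique game* is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[L]=\{1,\dots,L\}$ on each edge. A labeling $\lambda:U\cup V\to[L]$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

**Theorem 4.1** ([17] for $c=1/2$, [21] for $c=1$). *Let $c\in\{1/2,1\}$. For every sufficiently small $\delta>0$ there is an $L$ for which it is NP-hard to distinguish unique games with $L$ labels and value at least $c-\delta$ from those with value at most $\delta$.*

The case $c=1$ was conjectured by Khot [16].

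Let $\mu_p$ be the distribution on subsets of $[L]$ that includes each element independently with probability $p$. A family $\mathcal S$ of subsets is *monotone* if it is closed under taking supersets. In that case $\mu_p(\mathcal S)$ is nondecreasing in $p$, and by the Margulis–Russo formula its derivative is the total influence of $\mathcal S$. Friedgut's junta theorem then takes the following form.

**Theorem 4.2** ([10]; see [20, Sections 8.4 and 10.3]). *For all $0<\rho<\rho_0<1$ and $K,\delta>0$ there is an integer $J\ge1$, independent of $L$, with the following property. If $p\in[\rho,\rho_0]$ and $\mathcal S$ is monotone with $\frac{d}{dp}\mu_p(\mathcal S)\le K$, then some family $\mathcal S'$ that depends on at most $J$ coordinates satisfies $\mu_p(\mathcal S\triangle\mathcal S')\le\delta$.*

**Theorem 4.3.** *Let $a,b\ge1$ be real and let $c$ be as in Theorem 4.1. Unless P = NP,*

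$$r(a,b)\ge\frac2{1+\sqrt{1-c^2/(ab)}}>1+\frac{c^2}{4ab}.$$

The proof passes through an intermediate covering problem. A *selection system* consists of disjoint vertex sets $U,V$, a set $D$ of *atoms*, and a list of $N\ge 1$ *features*, with repetitions allowed. A feature $f$ specifies vertices $u_f\in U$ and $v_f\in V$ and a bijection $\sigma_f:F_f\to F'_f$ between nonempty subsets of $D$.

A *selection* assigns a set $S_z\subseteq D$ to every vertex $z$. It *covers* $f$ if $F_f\subseteq S_{u_f}$ and $F'_f\subseteq S_{v_f}$. Let $\operatorname{val}(s,t)$ be the largest fraction of features covered by a selection with $|S_u|\le s$ for all $u\in U$ and $|S_v|\le t$ for all $v\in V$.

**From selection systems to matrices** We give each atom a value in a large field, so that retaining $j$ atoms takes a number of clusters exponential in $j$. Raising the number of clusters to the power $a$ then only multiplies the number of retained atoms by $a$.

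**Lemma 4.4.** *Fix $a,b,C\ge1$, $0<\delta<1$, and integers $1\le j\le d$. From a selection system with $d$ atoms and $N$ features one can construct in polynomial time an instance $(A,k,\ell)$ such that:*

1. *$\mathrm{OPT}\le N\big(1-\operatorname{val}(j,j)+\delta\big)$;*
2. *if $|P|\le Ck^a$ and $|Q|\le C\ell^b$, then $\operatorname{cost}(P,Q)\ge N\big(1-\operatorname{val}(aj,bj)-\delta\big)$.*

*Proof.* After deleting unused vertices we have $|U|,|V|\le N$. Put

$$\gamma=\frac\delta{16},\qquad\tau=\frac{\gamma^2}N,\qquad\kappa=\min\big\{\lfloor aj\rfloor+1-aj,\ \lfloor bj\rfloor+1-bj\big\}>0 .$$

Choose a power of two $q$, bounded by a polynomial in $N$, such that

$$Nq^{-1/2}\le\gamma\qquad\text{and}\qquad CN^{a+b}(2/\tau)^d\,q^{-\kappa}\le\gamma. \tag{4.1}$$

Let $\mathbb F$ be the field with $q$ elements and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Give the features distinct nonzero elements $c_f\in\mathbb F$, which is possible because $q>N$.

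The rows are the pairs $(u,x)\in U\times\mathbb F^D$, and the columns are the pairs $(v,y)\in V\times\mathbb F^D$. For each feature define a matrix $A_f$ by

$$A_f\big((u_f,x),(v_f,y)\big)=q^{-d}\,\chi\Big(c_f\sum_{w\in F_f}x_w\,y_{\sigma_f(w)}\Big),$$

with all other entries zero. Thus $\|A_f\|=1$. The instance is

$$A=\sum_fA_f,\qquad k=|U|\,q^j,\qquad\ell=|V|\,q^j .$$

It has polynomial size because $d$ is fixed.

*The features are nearly orthogonal.* A rectangle is the product of a set of rows and a set of columns. Suppose that each $B_f$ is obtained from $A_f$ by zeroing the entries outside some rectangle, which may depend on $f$. We claim that

$$\bigg|\,\Big\|\sum_fB_f\Big\|^2-\sum_f\|B_f\|^2\bigg|\le N^2q^{-1/2}\le\gamma N. \tag{4.2}$$

Let $f\ne g$. If $(u_f,v_f)\ne(u_g,v_g)$, then $\langle B_f,B_g\rangle=0$. Otherwise

$$\langle B_f,B_g\rangle=\mathbb E_{x,y}\,1_X(x)1_Y(y)\chi(x^TMy)$$

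for some $X,Y\subseteq\mathbb F^D$ and a matrix $M$ over $\mathbb F$. For $w\in F_f$, the entry of $M$ at $(w,\sigma_f(w))$ is $c_f$ or $c_f+c_g$. Both are nonzero in characteristic two, so $M\ne0$. As in Lindsey's lemma (see [7]), the Cauchy–Schwarz inequality gives

$$\langle B_f,B_g\rangle^2\le\mathbb E_x\big(\mathbb E_y1_Y(y)\chi(x^TMy)\big)^2\le\Pr_{y,y'}[M(y+y')=0]\le\frac1q .$$

Summing over the pairs $f\neq g$ proves (4.2).

*Part 1.* Take a selection attaining $\operatorname{val}(j,j)$. Cluster the rows by the pair $(u,x|_{S_u})$ and the columns by $(v,y|_{S_v})$. This uses at most $k$ and $\ell$ clusters. If $f$ is covered, then $A_f$ is constant on every block. The cost is therefore at most the squared norm of the sum of the uncovered $A_f$. By (4.2), this is at most $N(1-\operatorname{val}(j,j)+\gamma)$.

*Part 2.* Split the clusters so that each contains rows, or columns, of only one vertex, and keep the names $P,Q$. The cost does not increase. Each $u$ now has at most $Ck^a$ clusters and each $v$ at most $C\ell^b$.

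For a row $(u,x)$ in a cluster $I$, define

$$S(u,x)=\big\{w\in D:\ \text{at least }\tau|I|\text{ rows }(u,x')\in I\text{ have }x'_w=x_w\big\}.$$

Define $S(v,y)$ for columns in the same way.

These sets are rarely too large. Let $s=\lfloor aj\rfloor+1$. If $s>d$, no row has $|S(u,x)|>aj$. Otherwise, note that for each cluster $I$ and each atom, at most $1/\tau$ field elements occur in $\tau|I|$ or more rows of $I$. So $I$ contains at most $2^d\tau^{-s}q^{d-s}$ rows with $|S(u,x)|\ge s$. Summing over the clusters of $u$ and using (4.1),

$$\Pr_x\big[|S(u,x)|>aj\big]\le CN^aq^{aj}(2/\tau)^dq^{-s}\le\gamma .$$

Likewise, $\Pr_y[|S(v,y)|>bj]\le\gamma$ for every $v$.

Put

$$X_f=\{x:F_f\subseteq S(u_f,x)\},\qquad Y_f=\{y:F'_f\subseteq S(v_f,y)\},$$

and let $B_f$ keep only the entries of $A_f$ with $x\in X_f$ and $y\in Y_f$. Then $\|B_f\|^2=\Pr[x\in X_f]\Pr[y\in Y_f]$.

Choose one uniformly random row or column of each vertex, independently. Select its set $S(\cdot,\cdot)$, or the empty set if that set is too large. This selection respects the bounds $aj$ and $bj$, and it covers $f$ with probability at least $\|B_f\|^2-2\gamma$. Writing $\omega=\operatorname{val}(aj,bj)$, we get $\sum_f\|B_f\|^2\le N(\omega+2\gamma)$. By (4.2),

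$$\Big\|\sum_fB_f\Big\|^2\le N(\omega+3\gamma). \tag{4.3}$$

Next we show that averaging over blocks nearly erases $A_f-B_f$. Let $A'_f$ be $A_f$ with the rows indexed by $X_f$ zeroed. The row $(u_f,x)$ of $A_f$ depends only on $z=x|_{F_f}$; call it $e_z$. The vectors $e_z$ have squared norm $q^{-d}$. They are pairwise orthogonal, since they are scaled copies of distinct characters of $\mathbb F^D$.

In a cluster $I$ of $u_f$, the mean row of $A'_f$ is $\sum_z\nu(z)e_z$, where $\nu(z)$ is the fraction of rows of $I$ with $x\notin X_f$ and $x|_{F_f}=z$. If $x\notin X_f$, then for some $w\in F_f$ fewer than $\tau|I|$ rows of $I$ share the value $x_w$. Hence $\nu(z)<\tau$ for every $z$, and the mean row has squared norm $q^{-d}\sum_z\nu(z)^2\le\tau q^{-d}$. Summing over the $q^d$ rows of $u_f$ gives $\|PA'_f\|^2\le\tau$.

In the same way, $\|A''_fQ\|^2\le\tau$, where $A''_f$ is $A_f$ with the columns indexed by $Y_f$ zeroed. We have $A_f-B_f=A'_f+\Delta A''_f$, where $\Delta$ is the diagonal 0/1 matrix that keeps the rows indexed by $X_f$. Since $P$, $Q$, and $\Delta$ are contractions,

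$$\|P(A_f-B_f)Q\|\le2\sqrt\tau .$$

Together with (4.3), this gives

$$\|PAQ\|\le\sqrt{N(\omega+3\gamma)}+2N\sqrt\tau=\sqrt N\big(\sqrt{\omega+3\gamma}+2\gamma\big),$$

and so $\|PAQ\|^2\le N(\omega+15\gamma)$. By (4.2) we also have $\|A\|^2\ge N(1-\gamma)$. Part 2 now follows from (2.1). □

**From unique games to selection systems** In the second step, a good labeling lets the two sides cover the same features. Without one, they do essentially no better than if they chose independently.

**Lemma 4.5.** *Fix $a,b\ge1$, rationals $0<\rho<\rho_0<1$, and $\delta>0$. There is an integer $J\ge 1$ such that the following holds for every fixed $L$. There are integers $1\le j\le d$ and a polynomial-time map from unique games with $L$ labels to selection systems with $d$ atoms, such that for a game of value $\zeta$:*

1. *$\operatorname{val}(j,j)\ge\rho\zeta$;*
2. *if $\zeta\le\delta/J^2$, then $\operatorname{val}(aj,bj)\le ab\rho_0^2+6\delta$.*

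*Proof.* Take $J$ from Theorem 4.2 with $K=2/(\delta(\rho_0-\rho))$. Let $M$ be a common denominator of $\rho$ and $\rho_0$. The atoms are $D=[M]^L$, and we set $d=M^L$ and $j=\rho_0d$.

The *pattern* of an atom $w$ is $\{i:w_i\le\rho_0M\}$. The pattern of a uniform atom has distribution $\mu_{\rho_0}$. For $\theta\subseteq[L]$, let $D(\theta)$ be the nonempty set of atoms whose pattern contains $\theta$.

We keep the vertices of the game. For every edge $e=(u,v)$ and every $z\in[M]^L$, put $\theta=\{i:z_i\le\rho M\}$ and create a feature on $(u,v)$ with

$$F=D(\theta),\qquad F'=D(\pi_e(\theta)).$$

Its bijection permutes the coordinates of an atom according to $\pi_e$. A uniform feature thus corresponds to a uniform edge and an independent $\theta\sim\mu_\rho$.

*Part 1.* Given an optimal labeling $\lambda$, select at each vertex the set $D(\{i\})$, where $i$ is its label. This set has $j$ atoms. A feature is covered whenever its edge $(u,v)$ is satisfied and $\lambda(u)\in\theta$. This has probability $\rho\zeta$.

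*Part 2.* Fix a selection that respects the bounds $aj$ and $bj$. For $u\in U$ let $\mathcal S_u=\{\theta:D(\theta)\subseteq S_u\}$, and define $\mathcal S_v$ likewise. These families are monotone. Every atom whose pattern is in $\mathcal S_u$ belongs to $S_u$, and the same holds for $v$. Therefore

$$\mu_{\rho_0}(\mathcal S_u)\le a\rho_0,\qquad\mu_{\rho_0}(\mathcal S_v)\le b\rho_0 . \tag{4.4}$$

The fraction of covered features is $\mathbb E_{e=(u,v)}\,\mu_\rho(\mathcal S_u\cap\pi_e^{-1}\mathcal S_v)$.

The polynomial $p\mapsto\mathbb E_e[\mu_p(\mathcal S_u)+\mu_p(\mathcal S_v)]$ takes values in $[0,2]$ on $[0,1]$. So its derivative is at most $2/(\rho_0-\rho)=\delta K$ at some $p\in[\rho,\rho_0]$. Fix this $p$, and call a vertex *good* if the derivative of the measure of its family at $p$ is at most $K$. By Markov's inequality, all but a $\delta$ fraction of the edges have two good endpoints.

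For each good vertex $z$, Theorem 4.2 gives a family $\mathcal S'_z$ within $\mu_p$-distance $\delta$ of $\mathcal S_z$. It depends only on a set $\Lambda_z$ of at most $J$ coordinates, which we may take to be nonempty. Label each good vertex by an independent uniform element of $\Lambda_z$. An edge with good endpoints and $\pi_e(\Lambda_u)\cap\Lambda_v\ne\emptyset$ is then satisfied with probability at least $1/J^2$. Such edges therefore make up at most a fraction $J^2\zeta\le\delta$.

On every other edge with good endpoints, $\mathcal S'_u$ and $\pi_e^{-1}\mathcal S'_v$ depend on disjoint coordinates and are independent under $\mu_p$. Using monotonicity and (4.4),

$$\begin{aligned}
\mu_\rho(\mathcal S_u\cap\pi_e^{-1}\mathcal S_v)&\le\mu_p(\mathcal S_u\cap\pi_e^{-1}\mathcal S_v)\le\mu_p(\mathcal S'_u)\mu_p(\mathcal S'_v)+2\delta\\
&\le\mu_p(\mathcal S_u)\mu_p(\mathcal S_v)+4\delta\le ab\rho_0^2+4\delta .
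\end{aligned}$$

The two kinds of exceptional edges add at most $2\delta$. □

**Combining the reductions** It remains to choose the parameters.

*Proof of Theorem 4.3.* Suppose that there is an $(a,b)$-algorithm with ratio $r$ and constant $C\ge 1$. Suppose also that

$$r<\frac{1-ab\rho^2}{1-c\rho} \tag{4.5}$$

for some rational $\rho\in(0,1)$. Choose a rational $\rho_0\in(\rho,1)$ and a small $\delta>0$ such that

$$r(1-c\rho+2\delta)<1-ab\rho_0^2-7\delta .$$

Take $J$ from Lemma 4.5, and then take $L$ from Theorem 4.1 with $\delta/J^2$ in place of $\delta$. Given a unique game, apply Lemmas 4.5 and 4.4 and run the algorithm.

If the game has value at least $c-\delta/J^2$, the returned cost is at most $rN(1-c\rho+2\delta)$. If the game has value at most $\delta/J^2$, the returned cost is at least $N(1-ab\rho_0^2-7\delta)$. The cost can be computed exactly, so we can distinguish the two cases, and P = NP.

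Hence, unless P = NP, $r(a,b)$ is at least the supremum over $\rho\in(0,1)$ of the right side of (4.5). If $a=b=c=1$, that expression is $1+\rho$ and its supremum is 2. Otherwise the point

$$\rho=\frac{1-\sqrt{1-c^2/(ab)}}c$$

lies in $(0,1)$ and gives the value $2/(1+\sqrt{1-c^2/(ab)})$. The last inequality of the theorem follows from $\sqrt{1-x}<1-x/2$ for $0<x\le1$. □

The case $c=1/2$ and Corollary 3.8 give $r(a,b)=1+\Theta(1/(ab))$ for positive integers $a,b$. The case $c=1$ gives (1.1) and the following two consequences.

**Corollary 4.6.** *Unless P = NP, we have $r(1,1)=2$. In particular, when $k$ and $\ell$ are part of the input, $(k,\ell)$-co-clustering cannot be approximated in the Frobenius norm within any constant below $\sqrt2$.*

**Corollary 4.7.** *For $0<\varepsilon<1$, let $t(\varepsilon)$ be the infimum of the real $t\ge1$ for which a $(t,t)$-algorithm with ratio $1+\varepsilon$ exists. Unless P = NP,*

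$$\frac{1+\varepsilon}{2\sqrt\varepsilon}\le t(\varepsilon)\le\frac{1+\varepsilon}{2\sqrt\varepsilon}+\frac32 .$$

*Proof.* Theorem 4.3 requires $1+\varepsilon\ge2/(1+\sqrt{1-1/t^2})$, which rearranges to the lower bound. By Corollary 3.8, any integer $t\ge2$ with $4t(t-1)>1/\varepsilon$ suffices. The least integer exceeding $\frac12+\frac{\sqrt{1+\varepsilon}}{2\sqrt\varepsilon}$ has this property and satisfies the upper bound. □

## 5 Discussion and future work

Extra clusters behave very differently in one-sided and two-sided clustering. For $k$-means, ratio $1+\varepsilon$ costs a factor $O(\log(1/\varepsilon))$ in the number of clusters. For co-clustering, the numbers of clusters must be raised to powers whose product is of order $1/\varepsilon$, and such powers suffice.

We have not determined $r(a,b)$ exactly, except at $a=b=1$. For example, our bounds give $1.071<r(2,2)\le1.125$, and for $a=1$ they leave a factor of about 4 in the excess $r(1,b)-1$. Our algorithms also use integer exponents only. It would be interesting to know whether $r(t,t)<2$ for every real $t>1$.

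The running time is dominated by the one-sided routine of Theorem 3.1, whose degree grows with the required accuracy. Any faster routine with the same guarantee would speed up Algorithm 1, which calls it only a constant number of times.

Finally, both the relaxation and the rounding use orthogonal projections, so they are specific to the squared error. Separate clustering gives a constant ratio for every entrywise $\ell_p$ norm [2]. We leave open how the exponent needed for ratio $1+\varepsilon$ depends on $p$.
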